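# A Short Proof of Asymptotic Normality for Kernel Smoothing of a Varying-Coefficient Model With Longitudinal Data

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Wu, Chiang, and Hoover (1998) that the local least squares kernel estimator of $\beta(t)$ in the model $Y(t)=X^T(t)\beta(t)+\varepsilon(t)$ is asymptotically normal at finitely many interior points. The setting is theirs: independent subjects, iid design times, a bandwidth of order $N^{-1/5}$, and a convergent $N^{-6/5}\sum_i n_i^2$, where subject $i$ contributes $n_i$ of the $N$ measurements. One elementary inequality, obtained by counting a subject's visits to the kernel window, controls the design matrix, the bias, and the Lindeberg condition. The printed statement needs a corrected bias constant and a precise reading of three hypotheses: local uniformity of the moment bounds, joint continuity of the covariances, and, if the $n_i$ change with the number of subjects, $\max_i n_i=o(N^{3/5})$. Examples show that none of the three can be omitted.

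KEY WORDS: Asymptotic normality; Clustered data; Kernel estimate; Lindeberg condition.

## 1. INTRODUCTION

Longitudinal data consist of independent subjects, each measured several times. Suppose that subject $i=1,\dots,n$ is seen at times $t_{i1},\dots,t_{in_i}$, and that the $j$th visit yields a response $Y_{ij}$ and a covariate $X_{ij}\in R^{k+1}$. The time-varying coefficient model, one of the models of Hastie and Tibshirani (1993), is

$$Y_{ij}=X_{ij}^T\beta(t_{ij})+\varepsilon_{ij},\tag{1}$$

where errors from the same subject may be dependent. Hoover, Rice, Wu, and Yang (1998) studied a kernel estimator of $\beta(t)$. Wu, Chiang, and Hoover (1998), hereafter WCH, derived its limiting distribution and built confidence regions on it. Their proof expands the covariance of a kernel-weighted residual over single visits, pairs of visits, and pairs of subjects. The Lindeberg condition is then asserted without details.

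Later authors treated related estimators under both sparse and dense sampling. Kim and Zhao (2013) and Chen and Yao (2017) obtained self-normalized limit theorems. Zhang and Wang (2016) and Hu, Huang, and You (2020, thm. 3.2) worked under third-order conditions of Lyapunov type, with separate terms for single visits, pairs, and triples. Shimizu (2024, thm. 5) allowed dependent design points within a cluster, but required fourth moments of the errors and $\max_i n_i^4=o(N)$, where $N=\sum_i n_i$.

The work closest to our method is that of Hansen and Lee (2019, lemma 1). Following Etemadi (2006), they passed uniform integrability from single observations to cluster averages. Their central limit theorem does not apply here, because normalized kernel summands are not uniformly square integrable and $n_i$ may exceed $N^{1/2}$.

This article proves the WCH theorem, in the corrected form given in Section 3, by replacing the cluster size with the random number of visits that fall in the kernel window. Given that one visit falls there, this number is one plus a binomial variable that is independent of everything measured at that visit. This is the familiar size-bias property of the binomial law (see Arratia, Goldstein, and Kochman 2019). With the Cauchy–Schwarz inequality, it reduces every bound that we need to a moment of a single observation. The ingredients are standard, but we have not found the resulting inequality, Lemma A.1, in the literature.

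Section 2 defines the estimator, and Section 3 states the theorem and compares it with the printed version. Appendix A contains the whole proof. Appendix B, which the proof does not use, examines the hypotheses.

## 2. LOCAL ESTIMATION METHOD

Let $X(\cdot)$ and $\varepsilon(\cdot)$ be independent processes with $E\varepsilon(t)=0$. The counts $n_i\ge1$ are nonrandom, and the times $t_{ij}$ are iid with density $f$. Given all the times, the subjects are independent, and the pairs $(X_{ij},\varepsilon_{ij})$ of subject $i$ are distributed as the values of $(X,\varepsilon)$ at $t_{i1},\dots,t_{in_i}$. These laws are assumed measurable in the times. No regularity of paths is required, so independent measurement errors are allowed. The triples $(t_{ij},X_{ij},\varepsilon_{ij})$ are thus identically distributed, and *each triple is independent of the other design times*.

For a kernel $K$ and a bandwidth $h$, write $K_{ij}(s)=K((s-t_{ij})/h)$. The local least squares estimator is

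$$\hat\beta(s)=\Big(\sum_{i,j}K_{ij}(s)X_{ij}X_{ij}^T\Big)^{-1}\sum_{i,j}K_{ij}(s)X_{ij}Y_{ij},\tag{2}$$

defined arbitrarily when the matrix is singular.

## 3. ASYMPTOTIC NORMALITY OF THE LOCAL KERNEL ESTIMATOR

Let $|\cdot|$ denote the Euclidean norm of a vector or of the entries of a matrix. Put $Q=\sum_i n_i^2$ and

$$\eta(t,t')=E[X(t)X^T(t')],\qquad \eta(t)=\eta(t,t),\qquad \sigma^2(t)=E\varepsilon^2(t),$$

and let $\rho(t,t')=E[\varepsilon(t)\varepsilon(t')]$ for $t\ne t'$. Fix an interior point $t_0$ of the support of $f$ at which $H(t_0)=f(t_0)\eta(t_0)$ is invertible. All limits are taken as $n\to\infty$. The assumptions are lettered as in WCH.

a. $h=h_0N^{-1/5}$ for a constant $h_0>0$.

b. $N^{-6/5}Q\to\lambda\in[0,\infty)$. If the $n_i$ are allowed to change with $n$, then also $\max_i n_i=o(N^{3/5})$.

c. $K$ is a Borel function with compact support, $\int K=1$, $\int uK(u)\,du=0$, and $\int K^2<\infty$.

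d. For some $\delta>0$, $E|\varepsilon(t)|^{2+\delta}$ and $E|X(t)|^4$ are bounded near $t_0$.

e. $\beta(t)$, $\eta(t)$, and $f(t)$ are twice differentiable at $t_0$.

f. $\sigma^2$ is continuous at $t_0$. If $\lambda>0$, then $\eta(t,t')$ is continuous at $(t_0,t_0)$, and $\rho(t,t')$ has a limit, denoted by $\rho(t_0,t_0)$, as $(t,t')\to(t_0,t_0)$ with $t\neq t'$.

The limit $\rho(t_0,t_0)$ is the $\rho_\varepsilon(t_0)$ of WCH and may differ from $\sigma^2(t_0)$. With $\mu_1=\int u^2K(u)\,du$ and $\mu_2=\int K^2$, define

$$b(s)=h_0^{5/2}\mu_1\big\{(f\eta)'(s)\beta'(s)+\tfrac12 f(s)\eta(s)\beta''(s)\big\},\tag{3}$$

$$D(s,s')=1_{\{s=s'\}}\,\mu_2\sigma^2(s)f(s)\eta(s)+\lambda h_0\,\rho(s,s')f(s)f(s')\eta(s,s'),\tag{4}$$

where the last term is 0 when $\lambda=0$.

**Theorem 1.** Under assumptions a–f,

$$(Nh)^{1/2}\big(\hat\beta(t_0)-\beta(t_0)\big)\to\mathcal N\big(H^{-1}(t_0)b(t_0),\;H^{-1}(t_0)D(t_0,t_0)H^{-1}(t_0)\big)$$

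in distribution.

*Proof.* This is the case $J=1$ of Theorem A.1 in Appendix A.

*Remark 1.* Read literally, the statement printed by WCH is false. Theorem 1 adjusts it in four places.

1. Their equation (9) has $h_0^{3/2}$ where (3) has $h_0^{5/2}$. The correct factor is $(Nh)^{1/2}h^2=h_0^{5/2}$.
2. They ask only that the moments in assumption d be finite. A local bound is needed for the errors (Example 2). It is also needed for the covariates when unbounded kernels are admitted (Example 4). For bounded kernels, their unconditional moment of $X_{ij}$ suffices (Proposition B.1).
3. The joint continuity in assumption f is absent from their list a–f. They assume it in their Lemma A.1, from which they deduce their Theorem 1. It cannot be dropped when $\lambda>0$ (Example 3).
4. They do not say whether the $n_i$ may change with $n$. For a fixed sequence $n_1,n_2,\dots$, our assumption b is exactly theirs. For a triangular array, the condition on $\max_i n_i$ is automatic when $\lambda=0$, but cannot be dropped when $\lambda>0$ (Example 1).

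In other respects Theorem 1 asks no more than WCH do. In particular, $K$ may be signed or unbounded, and $\delta$ may be arbitrarily small.

*Remark 2.* The proof needs no moment of a subject's sum beyond the second, and no expansion over triples or quadruples of visits. Pairs of visits occur once, in (A.7), where they produce the second term of (4). The fourth-order covariate products and the between-subject terms in the calculation of WCH do not arise.

## APPENDIX A: ASYMPTOTIC NORMALITY

We write $E[V;B]$ for $E(V1_B)$, and $C$ for constants that depend only on the model, $K$, $h_0$, and the points of estimation. Apart from elementary inequalities and Slutsky's lemma, we use only the Lindeberg–Feller theorem (van der Vaart 1998, prop. 2.27). It states that if $V_{n1},\dots,V_{nn}$ are independent mean 0 vectors with $\sum_i\operatorname{cov}(V_{ni})\to\Sigma$ and $\sum_iE[|V_{ni}|^2;|V_{ni}|>\theta]\to0$ for every $\theta>0$, then $\sum_iV_{ni}\to\mathcal N(0,\Sigma)$ in distribution.

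**Lemma A.1.** Let $I$ be a Borel set, $p=P(t_{11}\in I)$, and $d_i=1+n_ip$. Let $\xi_{ij}=\varphi(t_{ij},X_{ij},\varepsilon_{ij})$ be square integrable vectors that vanish when $t_{ij}\notin I$. Put $\xi=\xi_{11}$ and $W_i=\sum_j\xi_{ij}$. Then

$$E|W_i|^2\le n_id_i\,E|\xi|^2,\tag{A.1}$$

and, for all $a,c>0$,

$$E[|W_i|^2;|W_i|>2a]\le4n_id_i\Big\{E[|\xi|^2;|\xi|>c]+\frac{2cd_i}{a}E|\xi|^2\Big\}.\tag{A.2}$$

*Proof.* Let $M$ be the number of visits of subject $i$ in $I$. Whenever $\xi_{ij}\ne0$, $M$ equals

$$L_j=1+\#\{j'\ne j:t_{ij'}\in I\}.$$

The variable $L_j$ is independent of $\xi_{ij}$, and $L_j-1$ is binomial$(n_i-1,p)$. Hence $EL_j\le d_i$ and $EL_j^2\le d_i^2+n_ip\le2d_i^2$.

Let $a\ge0$. At most $M$ terms of $W_i$ are nonzero, so those with $M|\xi_{ij}|\le a$ have total norm at most $a$. The Cauchy–Schwarz inequality, applied to the remaining terms, gives

$$(|W_i|-a)_+^2\le\sum_jL_j|\xi_{ij}|^2\,1\{L_j|\xi_{ij}|>a\}.\tag{A.3}$$

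Taking expectations with $a=0$ proves (A.1). For (A.2), note that $|W_i|\le2(|W_i|-a)$ when $|W_i|>2a$, substitute

$$1\{L_j|\xi_{ij}|>a\}\le1\{|\xi_{ij}|>c\}+cL_j/a$$

in (A.3), and take expectations. ∎

**Theorem A.1.** Let $s_1,\dots,s_J$ be distinct points, each satisfying the conditions placed on $t_0$ in Section 3, including a–f. If $\lambda>0$, assume also that $\eta(t,t')$ and $\rho(t,t')$ are continuous at $(s_q,s_r)$ for $q\ne r$. Then the vectors $(Nh)^{1/2}(\hat\beta(s_r)-\beta(s_r))$, $r=1,\dots,J$, converge jointly in distribution to a Gaussian vector with means $H^{-1}(s_r)b(s_r)$ and covariance blocks $H^{-1}(s_q)D(s_q,s_r)H^{-1}(s_r)$.

*Proof.* We first note that $\max_in_i=o(N^{3/5})$ also holds when $n_1,n_2,\dots$ is a fixed sequence. Index $N$ and $Q$ by $n$. Since $n_n\le Q_n^{1/2}=O(N_n^{3/5})$, we have $N_{n-1}/N_n\to1$. Therefore

$$n_n^2/N_n^{6/5}=(Q_n-Q_{n-1})/N_n^{6/5}\to\lambda-\lambda=0,$$

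and the claim follows because $N_n$ increases to infinity.

Let $K$ vanish outside $[-A,A]$, and let $I$ be the union of the windows $[s_r-Ah,s_r+Ah]$, which are disjoint for large $n$. Then $p=O(h)$, so assumptions a and b give

$$\sum_in_id_i=N+pQ=O(N),\qquad\max_id_i=o\big((Nh)^{1/2}\big).\tag{A.4}$$

For $s\in\{s_1,\dots,s_J\}$, (1) and (2) yield

$$(Nh)^{1/2}\big(\hat\beta(s)-\beta(s)\big)=G^{-1}(s)\{R(s)+S(s)\}\tag{A.5}$$

whenever $G(s)$ is invertible, where

$$\begin{aligned}
G(s)&=(Nh)^{-1}\sum_{i,j}K_{ij}(s)X_{ij}X_{ij}^T,\\
R(s)&=(Nh)^{-1/2}\sum_{i,j}K_{ij}(s)X_{ij}X_{ij}^T\{\beta(t_{ij})-\beta(s)\},\\
S(s)&=(Nh)^{-1/2}\sum_{i,j}K_{ij}(s)X_{ij}\varepsilon_{ij}.
\end{aligned}$$

*Step 1: $G$ and $R$ converge to constants.* Put $g(t)=f(t)\eta(t)\{\beta(t)-\beta(s)\}$, so that $g(s)=0$. By assumptions c and e and Taylor's formula,

$$\begin{aligned}
EG(s)&=\int K(u)(f\eta)(s-hu)\,du\to H(s),\\
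ER(s)&=(Nh)^{1/2}\int K(u)g(s-hu)\,du\to\tfrac12h_0^{5/2}\mu_1g''(s)=b(s).
\end{aligned}$$

By assumptions c–e, the individual summands of $G$ and $R$, before normalization, have second moments $O(h)$ and $O(h^3)$. Subjects are independent, so (A.1) and (A.4) give

$$E|G-EG|^2=O(1/(Nh)),\qquad E|R-ER|^2=O(h^2).$$

Thus, in probability,

$$G(s)\to H(s),\qquad R(s)\to b(s).\tag{A.6}$$

*Step 2: The covariance of $S$.* The summands of $S$ have mean 0, so only products within a subject contribute. There are $N$ products of a visit with itself and $Q-N$ products of two different visits. With $\gamma(t,t')=\rho(t,t')f(t)f(t')\eta(t,t')$,

$$\begin{aligned}
E[S(s_q)S^T(s_r)]={}&\int K(u)K\Big(u+\frac{s_r-s_q}{h}\Big)(\sigma^2f\eta)(s_q-hu)\,du\\
&+\frac{h(Q-N)}{N}\iint K(u)K(v)\,\gamma(s_q-hu,s_r-hv)\,du\,dv.
\end{aligned}\tag{A.7}$$

The first integral tends to $\mu_2(\sigma^2f\eta)(s_r)$ if $q=r$, and is eventually 0 otherwise. The factor $h(Q-N)/N$ tends to $\lambda h_0$. The double integral is bounded by assumption d, and it tends to $\gamma(s_q,s_r)$ if $\lambda>0$. Hence (A.7) tends to $D(s_q,s_r)$.

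*Step 3: The Lindeberg condition.* Let $\xi_{ij}$ stack the $J$ vectors $K_{ij}(s_r)X_{ij}\varepsilon_{ij}$. Then $(Nh)^{-1/2}\sum_iW_i$ stacks the $S(s_r)$, and at most one block of $\xi_{ij}$ is nonzero.

We may take $\delta\le2$. By assumption d and the independence of $X$ and $\varepsilon$, $E|X(t)\varepsilon(t)|^{2+\delta}$ is bounded on $I$. A change of variables and Markov's inequality give $E|\xi|^2\le Ch$ and

$$E[|\xi|^2;|\xi|>c]\le Ch\,\tau(c),\qquad\tau(c)=\int K^2(u)\min\{1,|K(u)/c|^\delta\}\,du.$$

By dominated convergence, $\tau(c)\to0$ as $c\to\infty$. Fix $\theta>0$ and apply (A.2) with $2a=\theta(Nh)^{1/2}$. The first part of (A.4) gives

$$\frac1{Nh}\sum_iE\big[|W_i|^2;|W_i|>\theta(Nh)^{1/2}\big]\le C\Big\{\tau(c)+\frac{c\max_id_i}{\theta(Nh)^{1/2}}\Big\}.$$

Let $n\to\infty$, using the second part of (A.4), and then let $c\to\infty$. The left side tends to 0.

By the Lindeberg–Feller theorem, the $S(s_r)$ converge jointly to a mean 0 Gaussian vector with covariance blocks $D(s_q,s_r)$. By (A.6), each $G(s_r)$ is invertible with probability tending to 1. The theorem now follows from (A.5), (A.6), and Slutsky's lemma. ∎

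## APPENDIX B: THE ROLE OF THE ASSUMPTIONS

### B.1 Bounded Kernels

**Proposition B.1.** If $K$ is bounded, Theorems 1 and A.1 remain true when the local bound on $E|X(t)|^4$ in assumption d is replaced by $E|X_{11}|^4<\infty$.

*Proof.* By assumption e, $E|X(t)|^2=\operatorname{tr}\eta(t)$ is still bounded on $I$. So Step 2 and the bound $E|\xi|^2\le Ch$ are unaffected. In Step 1 the summands now have second moments $O(1)$ and $O(h^2)$. The resulting variances, $O(1/(Nh^2))$ and $O(h)$, still tend to 0.

In Step 3, $|\xi|>c$ forces $|X_{11}|>c^{1/2}$ or $|\varepsilon_{11}|\sup|K|>c^{1/2}$. Hence

$$h^{-1}E[|\xi|^2;|\xi|>c]\le Ch^{-1}E[|X_{11}|^2;|X_{11}|>c^{1/2},\,t_{11}\in I]+Cc^{-\delta/2}.\tag{B.1}$$

If $\lambda>0$, the continuity of $\eta(t,t')$ implies that $X(t)\to X(s_r)$ in $L^2$ as $t\to s_r$. The right side of (B.1) therefore vanishes as $n\to\infty$ and then $c\to\infty$, which is all that Step 3 requires.

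If $\lambda=0$, split (A.3) according to whether $L_j=1$ or $L_j\ge2$. In the latter case $L_j\le2(L_j-1)$, so

$$\frac1{Nh}\sum_iE[|W_i|^2;|W_i|>2a]\le\frac4hE[|\xi|^2;|\xi|>a]+\frac{8pQ}{Nh}E|\xi|^2.$$

The last term is $O(hQ/N)=o(1)$. By (B.1) and Markov's inequality, the first term is $O(1/(ha)+a^{-\delta/2})$. This tends to 0 because $a=\theta(Nh)^{1/2}/2$ is of order $h^{-2}$. ∎

### B.2 Counterexamples

Each example satisfies the printed conditions a–f of WCH. We take $t_0=0$, $h_0=1$, and $f$ uniform on $[-\frac12,\frac12]$. Unless stated otherwise, $K=f$, $\beta=0$, $k=0$, and $X=1$. The symbols $\zeta,\zeta',\zeta_t$ denote independent symmetric random signs, drawn afresh for each subject.

*Example 1 (a dominant subject).* Let $\varepsilon(t)\equiv\zeta$, $n_1=\lfloor n^{3/5}\rfloor$, and $n_i=1$ for $i\ge2$, so that $\lambda=1$. The number of visits of subject 1 in the window, divided by $(Nh)^{1/2}$, tends to 1 in probability. The other subjects contribute an independent, asymptotically standard normal term to $S(0)$, and $G(0)\to1$. The limit law has characteristic function $e^{-x^2/2}\cos x$ and is not Gaussian.

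*Example 2 (error moments finite but unbounded).* Let $n_i=1$, and let the errors at distinct times be independent. Put $\varepsilon(0)=\zeta$. For $t\ne0$, let $\varepsilon(t)=\zeta_t|t|^{-3}$ with probability $t^6$, and 0 otherwise. Then $\sigma^2\equiv1$, $\rho\equiv0$, and every moment of every $\varepsilon(t)$ is finite. The probability that some error in the window is nonzero is at most $Nh^7\to0$. Hence $P(\hat\beta(0)=0)\to1$, although the printed limiting variance is 1.

*Example 3 (no joint continuity).* Let $n_i=\lceil i^{1/4}\rceil$, so that $\lambda>0$. Steps 1 and 3 do not use assumption f, so the limiting covariance can be read from (A.7).

First take $k=1$, $X(t)=(1,\zeta_t)^T$, and $\varepsilon(t)\equiv\zeta$. The limiting covariance is $\operatorname{diag}(1+\lambda,1)$, whereas the printed formula gives $\operatorname{diag}(1+\lambda,1+\lambda)$.

Next take $k=0$, $\varepsilon(0)=2\zeta$, and $\varepsilon(t)=\zeta+\zeta'\operatorname{sgn}(t)+\sqrt2\,\zeta_t$ for $t\ne0$. Then $\sigma^2\equiv4$ and $\lim_{t'\to t}\rho(t,t')=2$ for every $t$. But $\rho(t,t')=1+\operatorname{sgn}(tt')$ off the axes, so the limiting variance is $4+\lambda$ rather than the printed $4+2\lambda$.

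*Example 4 (an unbounded kernel with only unconditional covariate moments).* Let $n_i=1$, $k=1$, $\varepsilon=0$, $\beta(t)=(0,t)^T$, and $K(u)=\frac3{10}(1-|u|)^{-2/5}$ for $|u|<1$. For $m\ge1$, put $h_m=2^{-m}$ and $B_m=(h_m-h_m^{13/5},h_m)$, and let $B=\bigcup_mB_m$. Take $X(t)=(1,U(t))^T$, where $U(t)=\zeta_t$ off $B$. On $B_m$, let $U(t)=\zeta_th_m^{-5/4}$ with probability $h_m^{5/2}$, and 0 otherwise. Then $\eta(t)$ is the identity matrix, and

$$E|U(t_{11})|^{4+\delta}\le1+\sum_mh_m^{1/10-5\delta/4}<\infty\qquad\text{for }\delta<2/25.$$

Along $n=32^m$ we have $h=h_m$. With probability $1-O(h^{1/10})$, every observation in $B\cap(-h,h)$ has $U=0$. On this event, the second coordinate of $R(0)$ equals

$$(Nh)^{-1/2}\sum_iK_{i1}(0)\,t_{i1}1\{t_{i1}\notin B\}.$$

This sum has variance $O(h^2)$ and mean at most

$$-h^{-1}\int_{1-h^{8/5}}^1uK(u)\,du\le-\tfrac14h^{-1/25}\to-\infty.$$

Here $S(0)=0$, $E|G(0)|=O(1)$, and $G(0)$ is invertible with probability tending to 1. By (A.5), $(Nh)^{1/2}(\hat\beta(0)-\beta(0))$ is not bounded in probability.
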